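# Worst-Case Convergence Time and the Complexity of Dissensus in Weighted-Median Opinion Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the weighted-median opinion dynamics, one uniformly chosen individual at a time adopts a weighted median of the opinions in a fixed directed network. Mei, Hendrickx, Chen, Bullo and Dörfler proved that this process stops almost surely, and that deciding whether it almost surely ends in dissensus is NP-hard. We give the sharp form of both results. With $n$ individuals and at most $m$ distinct initial opinions, $2\le m\le n$, the worst-case expected number of updates is $\Theta(n^3\log m)$. The main work is the lower bound, which shows that additional opinions can prolong the process by an unbounded factor. For rational weights, deciding almost-sure dissensus is PSPACE-complete, even if every individual has at most three out-neighbors. Under a uniformly random ranking of the initial opinions, the probability of consensus can be estimated to a given additive error in randomized polynomial time, yet it can be positive and doubly exponentially small.

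## I. Introduction

### A. Background and motivation

The weighted-median mechanism was proposed in [2] as an alternative to averaging. It uses only the order of the opinions, and it allows disagreement to survive on connected networks.

Its basic theory is due to Mei, Hendrickx, Chen, Bullo and Dörfler [1]. Their Theorem 7 establishes almost-sure convergence in finite time, characterizes almost-sure consensus through cohesive sets, and gives a sufficient condition for almost-sure dissensus. Their Theorem 11 shows that recognizing almost-sure dissensus is NP-hard.

Two questions remain. First, the convergence proof exhibits one favorable update sequence and waits for it to occur, which does not determine the time scale of the process. Second, NP-hardness leaves room for a structural criterion for dissensus with short certificates. This paper addresses both questions.

### B. Brief review of related work

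Time bounds are available for several neighboring models. Hoefer, Koglin, Lindner and Schramek [3] prove an $O(n^2m)$ bound on the number of opinion changes for median updates under bounded confidence. Mossel [4] determines consensus times for binary monotone rules with freshly sampled neighbors. Zehmakan [5] shows that majority dynamics with random tie-breaking can take exponential time. Cheng and Mei [6] prove convergence and a consensus criterion for a synchronous model with inertia that mixes means and medians.

For monotone Boolean networks, a suitably chosen short update sequence reaches a fixed point [7], [8]. Under random updates, copying along a directed cycle takes order $n^3$ steps [9]. We know of no earlier lower bound of larger order for the weighted-median model.

Chistikov, Lisowski, Paterson and Turrini [10] prove that convergence of *synchronous* majority dynamics on directed graphs is PSPACE-complete, and they raise the asynchronous case. Their problem has a given initial state and a single trajectory. A reduction to almost-sure dissensus must instead control every generic initial state and every update order.

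### C. Contribution

Firstly, we show that the worst-case expected convergence time is $\Theta(n^3\log m)$, uniformly for $2\le m\le n$ (Theorem 5). The logarithm enters the upper bound through a union bound over opinion thresholds, and our main point is that it cannot be removed. We construct a directed network in which the thresholds carry competing guesses about the future randomness. The threshold with the correct guess imitates negative feedback, although the dynamics are monotone.

Secondly, we show that deciding almost-sure dissensus is PSPACE-complete, already when all weights are multiples of $1/3$ (Theorem 8). Unless NP = PSPACE, neither this property nor its failure has polynomial-size certificates that can be checked in polynomial time.

Several tools are borrowed. Threshold decomposition comes from median filtering [11], and the semigroup interpolation in Appendix B is the standard Bakry–Émery device [12]. Our timers and handshakes use Muller's C-element [13]. Representing a bit by two complementary nodes is standard and is also used in [10]. The opposed pair of nodes and the chain of tests in Section III-C adapt the reduction of [1].

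### D. Organization

Section II defines the model. Section III states the results and proves the theorems. Section IV concludes. The lemmas are proved in the appendices.

## II. Basic Definitions and Model Setup

Let $W=(w_{ij})$ be an $n\times n$ row-stochastic matrix. Node $j$ is an out-neighbor of $i$ if $w_{ij}>0$, and node $i$ is *stubborn* if $w_{ii}=1$. We write $[E]$ for the indicator of a statement $E$.

**Definition 1 (Weighted-median dynamics [1], [2]).** An entry $\mu$ of $x\in\mathbb R^n$ is a weighted median for node $i$ if
$$\sum_{j:\,x_j<\mu}w_{ij}\le\tfrac12\quad\text{and}\quad\sum_{j:\,x_j>\mu}w_{ij}\le\tfrac12 .$$
Updating $i$ replaces $x_i$ by the weighted median closest to $x_i$. At each step, an independent uniformly chosen node is updated. An *equilibrium* is a state that no update changes.

Let $T$ be the number of steps until an equilibrium is reached. Let $\mathcal T(n,m)$ be the supremum of $\mathbb ET$ over all $W$ and all initial states with at most $m$ distinct entries.

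Let $p(W)$ be the probability of reaching consensus when the initial state is a uniformly random permutation of $1,\dots,n$. Only the ranking of the opinions matters (Lemma 1). Hence $p(W)=0$ exactly when Lebesgue-almost every initial state leads to dissensus almost surely. This is *almost-sure dissensus*.

We also use continuous time, in which each node is updated whenever its own independent rate-one Poisson clock rings. If $\tau$ is the time needed to reach an equilibrium, then Wald's identity gives
$$\mathbb ET=n\,\mathbb E\tau .\tag{1}$$
Adding isolated stubborn nodes does not change $\tau$.

## III. Convergence Time and Dissensus

### A. Key concepts and lemmas

The *level* of $x$ at a threshold $\theta$ is the Boolean vector $([x_i\ge\theta])_i$. Lemmas 1 and 2 are proved in Appendix A.

**Lemma 1 (Threshold decomposition).** When node $i$ is updated, every level $z$ is updated by $z_i\leftarrow f_i(z)$, where
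$$f_i(z)=\begin{cases}1,&\sum_jw_{ij}z_j>1/2,\\ z_i,&\sum_jw_{ij}z_j=1/2,\\ 0,&\sum_jw_{ij}z_j<1/2.\end{cases}$$
Each $f_i$ is nondecreasing. A state is an equilibrium if and only if all its levels are fixed points of $f=(f_i)$. Updates commute with nondecreasing relabelings of the opinions.

A *gate* is a Boolean function $[\sum_j\alpha_jz_j\ge\beta]$ with integers $\alpha_j\ge0$ and $\beta\ge1$. AND, OR and the majority function $\operatorname{maj}$ are gates.

**Lemma 2 (Gates).** Let $\top,\bot$ be two stubborn nodes. For every gate there is a row of weights such that $f_i$ equals this gate on all levels with $\top=1$ and $\bot=0$. Moreover, if $g$ is a gate and $z$ is a variable, then $z\vee g$ and $z\wedge g$ are gates.

The next lemma, proved in Appendix B, bounds the lifetime of a single level.

**Lemma 3 (One level).** In continuous time, from any initial state, the probability that a given level is not a fixed point at time $t>0$ is at most $n^2/(2t)$.

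For the lower bound we first build a Boolean network that lives longer than Lemma 3 allows, because it contains negations. Fix integers $r$ and $M$, and put
$$N=16^r,\quad d=N/32,\quad J=M2^r,\quad \Delta=N^2/2^r,\quad H=(J+1)\Delta .$$
The *depth* $\rho(j)$ of an integer $j\ge0$ is the least $\rho\in\{0,\dots,r\}$ such that $2^{r-\rho}$ divides $j$. Put
$$a_j=4Nj/2^r+1,\qquad \theta_\rho=\tfrac d2\,(3-0.9^{\rho}).$$
Thus $a_j\equiv1\pmod 4$ and $d=\theta_0<\theta_1<\dots<3d/2$.

**Definition 2 (Regulated ring).** The regulated ring has the following Boolean nodes, where $j$ ranges over $1,\dots,J$.

1. *Ring and tail.* The ring is $v_0,\dots,v_{N-1}$, and the tail is $v_N,\dots,v_{N+d-1}$. The rules are $v_p\leftarrow v_{p-1}$ for $p\ge1$, and
$$v_0\leftarrow[\,3v_{N-1}+v_0+v_{N+d-1}+q^++q^-\ge4\,].$$
We abbreviate $Y=\sum_{p<N}v_p-N/2$ and $c_a=v_{(aN/4)\bmod N}$.

2. *Timer.* Two cycles $y,\bar y$, indexed modulo $4N$, follow
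$$y_a\leftarrow\operatorname{maj}(y_{a-1},y_a,c_a),\qquad \bar y_a\leftarrow\operatorname{maj}(\bar y_{a-1},\bar y_a,c_{a+2}).$$
Two cycles $y',\bar y'$, indexed modulo $4N+4$, follow the same rules. For the indices $a$ used below, there are *window* nodes $P_a\leftarrow y_a\wedge y'_a$ and $Q_a\leftarrow\bar y_a\vee\bar y'_a$.

3. *Latches.*
$$o_j^+\leftarrow o_j^+\vee\big(P_{a_j}\wedge[Y>\theta_{\rho(j)}]\big),\qquad o_j^-\leftarrow o_j^-\wedge\big(Q_{a_j}\vee[Y\ge-\theta_{\rho(j)}]\big).$$

4. *Commands.* $b_j^+\leftarrow\neg o_j^-$ and $b_j^-\leftarrow\neg o_j^+$.

5. *Switches.* $g_j^+\leftarrow P_{a_j+4}\wedge b_j^+$ and $g_j^-\leftarrow Q_{a_j+6}\vee b_j^-$, together with $q^+\leftarrow\bigvee_jg_j^+$ and $q^-\leftarrow\bigwedge_jg_j^-$.

Initially, $v_p=1$ exactly for $p=0$ and $p>N/2$. The nodes $y_a,y_a'$ equal 1 exactly for $a=-1,0$, and $\bar y,\bar y'$ are their complements. All nodes $P,o^+,b^+,g^+,q^+$ equal 0, and all nodes $Q,o^-,b^-,g^-,q^-$ equal 1.

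The *record* $\omega\in\{-1,0,1\}^J$ is given by $\omega_j=o_j^++o_j^--1$ at time $H$.

Informally, an arc of ones travels around the ring while its length performs a random walk. At about time $j\Delta$, the latches check whether the arc is too long or too short. If so, one end of the arc is held at $v_0$ until a signal has crossed the tail, which corrects the length by about $d$. By Lemma 2, every rule except the commands is a gate.

The next lemma, proved in Appendix C, says that the arc survives and that its record can be described with $O(M)$ bits.

**Lemma 4 (Survival with few records).** There are absolute constants $\gamma\ge1$ and $r_0$ with the following property. If $r\ge r_0$ and $1\le M\le\ln N$, there is a deterministic set $\mathcal K\subseteq\{-1,0,1\}^J$ with $|\mathcal K|\le e^{\gamma M}$ such that, with probability at least $2/3$, the following all hold on $[0,H]$.

1. Every clock rings in every interval of length $\sqrt N$.
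2. The ring always contains both values.
3. The record $\omega$ belongs to $\mathcal K$.
4. Whenever $P_{a_j+4}=1$ or $Q_{a_j+6}=0$, the latches $o_i^\pm$ with $i\le j$ have held their time-$H$ values for at least $N/8$ time units.

### B. The order of the convergence time

**Theorem 5 (Convergence time).** There is an absolute constant $c>0$ such that, for all $2\le m\le n$,
$$c\,n^3\ln m\ \le\ \mathcal T(n,m)\ \le\ 6n^3(2+\ln m).$$
Moreover, for every $W$, every initial state with at most $m$ distinct entries and every integer $j\ge0$,
$$\mathbb P(T>6jn^3)\le(m-1)e^{-j}.\tag{2}$$

*Proof.* **Upper bound.** By Lemma 3, a level becomes fixed within continuous time $n^2$ with probability at least $1/2$, from any state. Its expected continuous lifetime is therefore at most $2n^2$. By (1), its expected lifetime in steps is at most $2n^3$, so it survives $6n^3$ steps with probability at most $1/3<1/e$.

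The Markov property and a union bound over the at most $m-1$ initially nonconstant levels give (2). Hence
$$\mathbb ET\le6n^3\sum_{j\ge0}\min\{1,me^{-j}\}\le6n^3(2+\ln m).$$

**Lower bound for bounded $m$.** As in [9], let each node of a directed $n$-cycle copy its predecessor. Start with an arc of $\lfloor n/2\rfloor$ ones, and zeros elsewhere. The arc length is a symmetric random walk with jump rate 2, absorbed at $0$ and $n$. Thus
$$\mathbb ET=\tfrac n2\lfloor n^2/4\rfloor\ge n^3/9 .$$
We may therefore assume that $m$, and hence $n$, exceeds any fixed constant.

**Construction for large $m$.** Let $N=16^r$ be maximal with $20N\le n$, so that $N>n/320$. Put
$$M=\big\lfloor\gamma^{-1}\ln\min\{m-1,\sqrt N\}\big\rfloor .$$
Then $1\le M\le\ln N$ and $M=\Omega(\ln m)$. List the set $\mathcal K$ of Lemma 4 in decreasing lexicographic order as $\omega^1,\dots,\omega^K$. Note that $K\le\min\{m-1,\sqrt N\}$.

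We now remove the negations from the regulated ring. Add stubborn nodes $\top,\bot,s_1,\dots,s_K$. Define
$$O_i(1)=o_i^+,\qquad O_i(0)=o_i^-,\qquad O_i(-1)=1 .$$
For $h\le K$ and $j\le J$, add a node with initial value 0 and rule
$$\lambda_{h,j}\leftarrow s_h\wedge\bigwedge_{i<j}O_i(\omega^h_i).$$
Replace the command rules by
$$b_j^+\leftarrow\bigvee_{h:\ \omega_j^h=-1}\lambda_{h,j},\qquad b_j^-\leftarrow\bigvee_{h:\ \omega_j^h\le0}\lambda_{h,j},\tag{3}$$
where an empty OR is 0.

All rules are now gates, so Lemma 2 provides weights. Since $J\le N^{1/4}\ln N$, the number of nodes is
$$N+d+16N+8+O(KJ)\le20N .$$
Add isolated stubborn nodes with opinion 0 until there are $n$ nodes.

Give $\top$ the opinion $K$, give $\bot$ the opinion $0$, and give $s_h$ the opinion $K+1-h$. Every other node of the construction receives $K$ times its Boolean initial value. This uses at most $K+1\le m$ opinions.

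For $1\le k\le K$, call the level at threshold $K+1-k$ *level $k$*. In this level, $\top=1$, $\bot=0$ and $s_h=[h\le k]$.

**Level $k$ computes the commands for the record $\omega^k$.** Suppose that, for each $i<j$, the latches have the values
$$o_i^+=[\omega_i^k=1],\qquad o_i^-=[\omega_i^k\ge0].$$
Then the rule for $\lambda_{h,j}$ returns 1 exactly when $h\le k$ and $\omega_i^h\le\omega_i^k$ for all $i<j$.

This condition holds for $h=k$. If it holds for some $h$, then $\omega^h$ is lexicographically at least $\omega^k$. This forces $\omega_i^h=\omega_i^k$ for all $i<j$, and then $\omega_j^h\ge\omega_j^k$. So, once the nodes $\lambda_{h,j}$ have been updated, (3) returns
$$b_j^+=[\omega_j^k=-1],\qquad b_j^-=[\omega_j^k\le0].\tag{4}$$
These are the values of the original commands when the record is $\omega^k$.

**Coupling.** Run the regulated ring and the opinion dynamics with the same clocks on their common nodes. With probability at least $1/2$, the conclusions of Lemma 4 hold and the added clocks also ring in every interval of length $\sqrt N$ within $[0,H]$. On this event, let $k$ be the index with $\omega=\omega^k$. We claim that level $k$ agrees with the regulated ring throughout $[0,H]$ on every common node except possibly the commands.

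Only the nodes $g_j^\pm$ read commands. A first disagreement would therefore occur at an update of some $g_j^\pm$, while its window satisfies $P_{a_j+4}=1$ or $Q_{a_j+6}=0$, respectively. By Lemma 4(4), the latches of index at most $j$ have then been final for time $N/8>2\sqrt N$, in both systems. During that time the nodes $\lambda_{h,j}$, and after them the commands $b_j^\pm$, have been updated. By (4), the commands agree in the two systems, a contradiction.

The ring in level $k$ therefore contains both values at time $H$. Some $v_p$ with $1\le p<N$ then differs from $v_{p-1}$, so this level is not a fixed point. Hence $\tau>H\ge MN^2$ with probability at least $1/2$, and (1) gives
$$\mathbb ET\ge\tfrac12\,nMN^2=\Omega(n^3\ln m).\qquad\blacksquare$$

**Remark 1.** The lower bound persists if each initial opinion is perturbed by less than $1/2$, because the levels at half-integers do not change. Thus $\Omega(n^3\log n)$ holds on an open set of initial conditions. The construction uses stubborn nodes and some nodes of large out-degree. We make no claim of tightness for undirected or bounded-degree networks.

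### C. Further analysis: almost-sure dissensus is PSPACE-complete

The following criterion is from [1, Proposition 9]. Appendix A includes its short proof.

**Lemma 6 (Ternary criterion).** We have $p(W)>0$ if and only if some state in $\{-1,0,1\}^n$ with exactly one zero entry is taken to the all-zero state by some update sequence.

We reduce from the following problem. The input is a Boolean circuit computing a map $\Phi:\{0,1\}^k\to\{0,1\}^k$ that never changes the first bit from 1 to 0. The question is whether some iterate $\Phi^e(\mathbf0)$ has first bit 1. This problem is PSPACE-hard: take for $\Phi$ the one-step map of a polynomial-space machine, encode its initial configuration by zeros, and let the first bit record acceptance.

De Morgan's laws give a circuit $\Psi$ of linear size, built from two-input AND and OR gates, that maps $(\xi,\neg\xi)$ to $(\Phi(\xi),\neg\Phi(\xi))$. Let it have $\nu$ nodes, including its inputs, numbered in topological order. *Evaluation $e$* is the assignment of values to these nodes on the input $\xi=\Phi^e(\mathbf0)$.

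In this subsection and Appendix D, node names are unrelated to those of Definition 2. The rule $u\leftarrow\operatorname{med}(a,b,c)$ means that $u$ gives weight $1/3$ to each argument, counted with multiplicity. We write
$$a\wedge b=\operatorname{med}(\bot,a,b),\qquad a\vee b=\operatorname{med}(\top,a,b).$$
The nodes $\top,\bot$ are no longer stubborn. While $\top=1$ and $\bot=-1$, we call $1$ *true* and $-1$ *false*, and $\wedge,\vee$ have their usual meanings.

**Definition 3 (Clocked circuit graph).** The graph has a stubborn node $s$, a node $\mathrm{go}\leftarrow\top$, and the following further nodes.

1. *Stages.* For each $\ell\in\mathbb Z_3$, there are a clock node $r_\ell$ and *data nodes* $y_{\ell,1},\dots,y_{\ell,\nu}$ forming a copy of $\Psi$. Each input node of this copy has the rule $r_\ell\wedge y$, where $y$ is the corresponding output node of stage $\ell-1$.

2. *Handshakes.* For $\ell\in\mathbb Z_3$ and $1\le j\le\nu$,
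$$h_{\ell,0}\leftarrow r_\ell\wedge\mathrm{go},\qquad g_{\ell,j}\leftarrow h_{\ell,j-1}\vee y_{\ell,j},$$
$$h_{\ell,j}\leftarrow\operatorname{med}(h_{\ell,j-1},h_{\ell,j},g_{\ell,j}),\qquad r_{\ell+1}\leftarrow\operatorname{med}(r_\ell,r_{\ell+1},h_{\ell,\nu}).$$

3. *Tests.* Let $u_1,\dots,u_L$ list the following nodes in the order given, with each group in increasing order of its second index:
   - the nodes $h_{0,j}$, then $r_1$, then $r_2$;
   - the nodes $h_{1,j}$, then the nodes $h_{2,j}$;
   - the data nodes of stage 1, then those of stage 2;
   - the data nodes of stage 0 that are false in evaluation 0;
   - the node $\mathrm{go}$.

   Let $\mathrm{acc}$ be the output node of stage 0 that represents the first bit of $\Phi$. With $z_0=s$, set
$$z_j\leftarrow\operatorname{med}(z_{j-1},u_j,\top)\quad(1\le j\le L),\qquad z_{L+1}\leftarrow\operatorname{med}(z_L,\mathrm{acc},\bot).$$

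4. *Opposed pair.* Both $\top$ and $\bot$ have the rule $\operatorname{med}(\top,\bot,z_{L+1})$.

The first $L$ tests certify a clean starting state, and the last test certifies acceptance. In between, the handshakes prevent values from different steps of the computation from mixing. This is the content of the next lemma, proved in Appendix D.

**Lemma 7 (Correctness under every update order).** Consider a stretch of a trajectory during which $\top=1$ and $\bot=-1$, the nodes $\mathrm{go},r,y,g,h$ are nonzero, and the three clock nodes are never all equal. Suppose that $u_1,\dots,u_L$ are false at its start and $\mathrm{acc}$ is true at its end. Then $\Phi^{e+1}(\mathbf0)$ has first bit 1 for some $e\ge0$ that is at most the number of updates in the stretch.

**Theorem 8 (Complexity of almost-sure dissensus).** Given a rational row-stochastic matrix $W$, deciding whether $p(W)=0$ is PSPACE-complete. It remains so when all weights are multiples of $1/3$, so that every node has at most three out-neighbors.

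*Proof.* The condition in Lemma 6 can be checked in nondeterministic polynomial space by guessing the initial state and then one update at a time. Savitch's theorem [14] and closure under complement put the problem in PSPACE.

The clocked circuit graph can be built in polynomial time. It remains to show that it satisfies the condition in Lemma 6 exactly when some iterate $\Phi^e(\mathbf0)$ has first bit 1.

**Acceptance implies that consensus is reachable.** Start with $s=0$, with $\top$, $r_0$ and $z_1,\dots,z_{L+1}$ equal to 1, and with stage 0 holding evaluation 0. Set all other nodes to $-1$. Updating $z_1,\dots,z_L$ makes them zero. Next, update $\mathrm{go}$, which becomes true.

Suppose that $r_\ell$ is the only true clock node, stage $\ell$ holds evaluation $e$, and all other data nodes and all nodes $g,h$ are false. Perform the following updates.

1. Update $h_{\ell,0},g_{\ell,1},h_{\ell,1},\dots,h_{\ell,\nu},r_{\ell+1}$. All become true.
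2. Update the data nodes of stage $\ell+1$ in order. They now hold evaluation $e+1$.
3. Update $r_\ell$, then the data nodes of stage $\ell$ in order, then $h_{\ell,0},g_{\ell,1},h_{\ell,1},\dots,h_{\ell,\nu}$. All become false.

The supposition now holds for $\ell+1$ and $e+1$. Since the first bit stays 1 once set, we eventually reach such a state with $\ell=0$ and $\mathrm{acc}$ true.

Now update $z_{L+1},\top,\bot,\mathrm{go}$, and then $h_{\ell,0},g_{\ell,1},\dots,h_{\ell,\nu}$ for each $\ell$. All become zero. Next, $r_1$ becomes $\operatorname{med}(1,-1,0)=0$, followed by $r_2$ and $r_0$. Finally, the data nodes become zero in topological order.

**Reachable consensus implies acceptance.** Take a trajectory as in Lemma 6. Its initial zero must be at the stubborn node $s$. Let $t_j$ be the first time at which $z_j=0$.

A median of nonzero values is nonzero. Hence $t_1<\dots<t_{L+1}$, and up to time $t_{L+1}$ only $s$ and the nodes $z_j$ can be zero.

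If $\top$ and $\bot$ ever shared a nonzero value, they would keep it forever. The same is true of the three clock nodes. Neither event can therefore occur. Since nodes change one at a time, $\top$ and $\bot$ are opposite and constant up to time $t_{L+1}$. By symmetry under a change of sign, assume that $\top=1$.

The test rules show that $u_j$ is false at time $t_j$ for $j\le L$, and that $\mathrm{acc}$ is true at time $t_{L+1}$. In particular, $\mathrm{go}=u_L$ is false at time $t_L$. It can only change to true, so it is false throughout $[0,t_L]$.

For $j<L$, a false $u_j$ cannot become true while $\mathrm{go}$ and $u_1,\dots,u_{j-1}$ are false. We check this by cases.

- Each $h_{\ell,0}$ is held false by $\mathrm{go}$.
- Each other $h$-node, and each of $r_1,r_2$, has itself and an earlier listed node among its three arguments.
- The input nodes of stages 1 and 2 are held false by $r_1$ and $r_2$.
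- The listed input nodes of stage 0 are held false by the outputs of stage 2.
- Each remaining listed data node is a monotone gate that is forced to be false by earlier listed nodes.

By induction, all of $u_1,\dots,u_L$ are false at time $t_L$. Lemma 7, applied to $[t_L,t_{L+1}]$, shows that some iterate has first bit 1. $\blacksquare$

Theorems 5 and 8 together separate typical behavior from possible behavior.

**Corollary 9 (The probability of consensus).**

1. For rational $W$ and $n\ge2$, one can estimate $p(W)$ to additive error $\varepsilon$, with failure probability at most $\delta$, using $O(\varepsilon^{-2}\ln(2/\delta)\,n^3\ln n)$ simulated updates in expectation.
2. There are arbitrarily large networks, with all weights multiples of $1/3$, for which
$$0<p(W)\le\exp(-2^{\Omega(n)}).$$
In these networks, every update sequence leading from distinct opinions to consensus has length $2^{\Omega(n)}$.

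*Proof.* For statement 1, simulate independent runs and apply Theorem 5 and Hoeffding's inequality.

For statement 2, let $\Phi$ increment a $(k-1)$-bit counter and set the first bit on overflow. The clocked circuit graph has $n=\Theta(k)$ nodes, and $p(W)>0$. A trajectory from distinct opinions to consensus at $\mu$ projects, under $x\mapsto\operatorname{sign}(x-\mu)$, to a trajectory as in Lemma 6. By the proof of Theorem 8 and Lemma 7, it has at least $2^{k-1}-1$ updates. Now apply (2) with $m=n$. $\blacksquare$

## IV. Conclusion

The worst-case expected convergence time of the weighted-median opinion dynamics has order $n^3\log m$. The dependence on $m$ is a feature of ordered opinions that the two-opinion case does not reveal. Almost-sure dissensus is PSPACE-complete at out-degree three, and the possibility of consensus can rest entirely on exponentially long update sequences. Both lower bounds use directed influence. The corresponding questions for undirected networks, and the complexity at out-degree two, are not settled here.

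## Appendix A. Proofs of Lemmas 1, 2 and 6

*Lemma 1.* Let $S=\{j:x_j\ge\theta\}$ and $w=\sum_{j\in S}w_{ij}$. If $w>1/2$, every weighted median is at least $\theta$. If $w<1/2$, every weighted median is below $\theta$.

If $w=1/2$, both $\min_{j\in S}x_j$ and $\max_{j\notin S}x_j$ are weighted medians. The weighted median closest to $x_i$ therefore lies on the same side of $\theta$ as $x_i$. This proves the formula, from which monotonicity is immediate.

The remaining claims follow because a state is determined by its levels, and every level of a nondecreasing relabeling of $x$ is a level of $x$. $\blacksquare$

*Lemma 2.* Put $A=\sum_j\alpha_j$. Use weights proportional to $\alpha_j$ on $j$, to $A$ on $\top$, and to $2\beta-1$ on $\bot$. The weight on ones minus the weight on zeros is then proportional to $2(\sum_j\alpha_jz_j-\beta)+1$. This is never zero, and it is positive exactly when the gate returns 1.

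For $z\vee g$, give $z$ the coefficient $\beta$. For $z\wedge g$, give it the coefficient $A$ and raise the threshold to $A+\beta$. $\blacksquare$

*Lemma 6.* If distinct opinions are taken to consensus at $\mu$, apply $x\mapsto\operatorname{sign}(x-\mu)$ and Lemma 1. Conversely, given a ternary state as in the statement, choose distinct opinions with the same signs. By Lemma 1, the same update sequence takes them to consensus at 0. Every ranking and every finite update sequence has positive probability. $\blacksquare$

## Appendix B. Proof of Lemma 3

Let $F_iz$ be the result of updating node $i$ in the level $z$. Let $F_i^+z$ and $F_i^-z$ replace $z_i$ by $\max\{z_i,f_i(z)\}$ and $\min\{z_i,f_i(z)\}$, respectively. We claim that
$$F_j^-F_i^+z\ \ge\ F_i^+F_j^-z .\tag{5}$$
For $i\ne j$, this follows from $f_i(z)\ge f_i(F_j^-z)$ and $f_j(F_i^+z)\ge f_j(z)$. For $i=j$, monotonicity makes both sides equal to $F_iz$.

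Define
$$L^\pm u(z)=\sum_i\big(u(F_i^\pm z)-u(z)\big),\qquad L=L^++L^-,\qquad B=L^+-L^- .$$
The operator $L$ generates the dynamics. Its semigroup $S_t=e^{tL}$ preserves nondecreasing functions, since every $F_i$ is monotone. For nondecreasing $u$, we have $Bu(z)=\sum_i|u(F_iz)-u(z)|$, and (5) gives
$$(BL-LB)u(z)=2\sum_{i,j}\big(u(F_j^-F_i^+z)-u(F_i^+F_j^-z)\big)\ge0 .$$

Let $h(z)=\sum_iz_i$. Then $Bh(z)$ counts the nodes whose update would change $z$. Fix an initial state $z^0$ that is not a fixed point, and put $A(t)=S_tBh(z^0)>0$. The probability in the lemma is at most $A(t)$.

Fix $t$ and put $u_s=S_{t-s}h$. Then
$$\frac{d}{ds}S_sBu_s=S_s(LB-BL)u_s\le0 .$$
Write $\Gamma u(z)=\sum_i(u(F_iz)-u(z))^2$. For $s\le t$, the last inequality and Cauchy–Schwarz give
$$A(t)^2\le\big(S_sBu_s(z^0)\big)^2\le A(s)\,S_s\Gamma u_s(z^0).$$
Also, $\frac d{ds}S_s(u_s^2)=S_s\Gamma u_s$. So the integral of $S_s\Gamma u_s(z^0)$ over $[0,t]$ is the variance of $h$ at time $t$, which is at most $n^2/4$.

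With $I(t)=\int_0^tds/A(s)$, we obtain $A(t)^2I(t)\le n^2/4$. Since $I'=1/A$, this says $(\sqrt I)'\ge1/n$. Hence $\sqrt{I(t)}\ge t/n$, and $A(t)\le n^2/(2t)$. $\blacksquare$

## Appendix C. Proof of Lemma 4

Throughout, $N$ is sufficiently large and $\eta=N^{0.9}$. Note that $\Delta=N^{7/4}$, $J\le N^{1/4}\ln N$ and $H\le2N^2\ln N$.

**Step 1: The two fronts.** Node $v_0$ can only change to the value of $v_{N-1}$. It does so whenever it is updated, with two exceptions:

- if $q^+=q^-=0$, a rise waits until $v_{N+d-1}=1$;
- if $q^+=q^-=1$, a fall waits until $v_{N+d-1}=0$.

Let $\sigma$ be the first time at which $|Y|\ge2d$. Up to time $\sigma$, the ones on the ring occupy the positions $V-N/2<p\le U$ modulo $N$. Here the *fronts* $U,V$ are nondecreasing integer processes starting at 0, and $Y=U-V$.

Let $\Pi_U$ count the rings of the clock at position $U+1$, and let $\Pi_V$ count those at position $V-N/2+1$. After time $\sigma$, use two fixed distinct clocks instead. At each moment we select two distinct clocks using only the past. Thus $\Pi_U$ and $\Pi_V$ are independent rate-one Poisson processes.

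Put $Z=\Pi_U-\Pi_V$. Each counted ring advances its front unless that front is waiting at $v_0$, in which case we call the ring *lost*. So $Y-Z$ changes only through lost rings.

Let $\mathcal G$ be the event that the following hold on $[0,2H]$.

- **(G1)** Every clock rings in every interval of length $\sqrt N$.
- **(G2)** For $s\le t$ and $\Pi\in\{\Pi_U,\Pi_V\}$, we have $|\Pi(t)-\Pi(s)-(t-s)|\le N^{0.01}(1+\sqrt{t-s})$.
- **(G3)** From every starting time, the time needed to see rings at $v_N,\dots,v_{N+d-1}$, in this order, differs from $d$ by at most $N^{2/3}$.

Chernoff bounds and a union bound over integer times give $\mathbb P(\mathcal G)=1-o(1)$. Monotonicity in the endpoints handles noninteger times. In Steps 2–4 we work on $\mathcal G$, chronologically up to time $\min\{\sigma,H\}$.

**Step 2: The timer.** *Tick $i$* is the period between the arrivals of the two fronts at $iN/4$. The arrival of $U$ raises $c_i$, and that of $V$ lowers $c_{i-2}$. Time 0 counts as the end of tick 0. After tick $i$,
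$$c_i=c_{i-1}=1,\qquad c_{i+1}=c_{i+2}=0 .$$
The fronts differ by at most $2d=N/16$. By (G2), at least $N/8$ time units pass between the end of tick $i$ and the arrival of either front at $(i+1)N/4-1$. By (G1), this pause allows any bounded number of successive layers of nodes to update.

We claim that, from $\sqrt N$ after tick $i$ until tick $i+1$ starts, the ones of $y$ are exactly $y_{i-1}$ and $y_i$. Assume this for $i$. In tick $i+1$, node $y_{i+1}$ becomes able to rise and $y_{i-1}$ becomes able to fall. Node $y_i$ is held at 1 by $c_i=1$, and $y_{i+2}$ is held at 0 by $c_{i+2}=0$. No other node of the cycle can change. The claim for $i+1$ follows from (G1). The same argument applies to $y'$, and to the zeros of $\bar y$ and $\bar y'$.

During this transition, $y_a=y'_a=1$ requires
$$a\equiv i+\epsilon\pmod{4N},\qquad a\equiv i+\epsilon'\pmod{4N+4},$$
with $\epsilon,\epsilon'\in\{-1,0,1\}$. Reduction modulo 4 gives $\epsilon=\epsilon'$. All relevant indices are $O(N\ln N)$, which is far below $4N(N+1)$. Hence $a=i+\epsilon$.

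Call $P_a$ *open* when it is 1, and $Q_a$ *open* when it is 0. Each window therefore opens only once, between the start of tick $a$ and $2\sqrt N$ after its end. It closes between the start of tick $a+2$ and $2\sqrt N$ after its end. This proves statement 4 of the lemma, once we know that $\sigma>H$.

**Step 3: One check.** *Check $j$* consists of ticks $a_j,\dots,a_j+9$. Its latches can change only while the windows of index $a_j$ are open. These windows stay open long enough for both latches to be updated. No rings are lost during this time, and $Y$ varies by less than $\eta$ by (G2). So at most one of the two latches changes.

If $\omega_j=1$, then $b_j^-=0$ before $Q_{a_j+6}$ opens. The front $U$ crosses $v_0$ in tick $a_j+7\equiv0\pmod4$. By Step 2, $q^+=q^-=0$ from before its arrival at $v_{N-1}$ until that tick ends. The previous front has already cleared the tail, because $d+N^{2/3}<N/8$. By (G2) and (G3), $U$ loses between $d-\eta$ and $d+\eta$ rings.

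If $\omega_j=-1$, the same argument applies to $V$, which crosses $v_0$ in tick $a_j+5\equiv2\pmod4$. No other rings are lost.

At most $2dJ$ rings are lost in total, so (G2) gives $|U(t)-t|,|V(t)-t|\le N^{1.3}$. Check $j$ therefore takes place within $N^{3/2}$ of time $j\Delta$. Also by (G2), $Z$ changes by at most $\eta$ over any interval of length $2\Delta$.

Let $C_j$ be the value of $Y-Z$ after check $j$, with $C_0=0$. Put
$$Y_j=Z(j\Delta)+C_{j-1},\qquad Y_j'=Z(j\Delta)+C_j,\qquad Y_0'=0 .$$
We have shown that $|Y_j-Y_{j-1}'|\le\eta$ and that
$$\begin{aligned}\omega_j=0&\ \Longrightarrow\ |Y_j|\le\theta_{\rho(j)}+\eta\ \text{ and }\ Y_j'=Y_j,\\ \omega_j=\pm1&\ \Longrightarrow\ \pm Y_j\ge\theta_{\rho(j)}-\eta\ \text{ and }\ |Y_j'-(Y_j\mp d)|\le\eta .\end{aligned}\tag{6}$$

**Step 4: Survival.** We show by induction that
$$|Y_j'|\le\theta_{\rho(j)}+\eta,\qquad\text{and}\qquad |Y_j'|\le d\ \text{ if }\omega_j\ne0 .\tag{7}$$
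The preceding case gives $|Y_j|\le3d/2+2\eta$. If $\omega_j=0$, use (6). Otherwise $d-\eta\le\omega_jY_j\le3d/2+2\eta$, so $|Y_j'|\le d/2+3\eta\le d$.

During a correction, $Y-Z$ moves monotonically in the direction $-\omega_j$, by at most $d+\eta$. Thus, also partway through a check and between checks,
$$|Y|\le3d/2+3\eta<2d .$$
This bound holds up to and including time $\min\{\sigma,H\}$. Hence $\sigma>H$ on $\mathcal G$, which proves statement 2. Statement 1 is (G1).

**Step 5: Few records suffice.** Define
$$\operatorname{cost}(\omega)=\sum_{j:\ \omega_j\ne0}(\rho(j)+1).$$
Suppose that $\mathcal G$ holds, $\omega_j\ne0$ and $\rho=\rho(j)\ge1$. The index $j^-=j-2^{r-\rho}$ has depth less than $\rho$. Let $i$ be the largest index in $[j^-,j)$ such that $i=j^-$ or $\omega_i\ne0$.

By (7), $|Y_i'|\le\theta_{\rho-1}+\eta$. Also $C_{j-1}=C_i$. So (6) gives
$$|Z(j\Delta)-Z(i\Delta)|\ge\theta_\rho-\theta_{\rho-1}-2\eta\ge0.9^\rho d/40 .$$
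The last inequality uses $0.9^r\ge N^{-0.04}$.

Now $(j-i)\Delta\le2^{-\rho}N^2$, and $\mathbb EZ(t)^4=12t^2+2t$. Doob's inequality for the increments of $Z$, read backward from time $j\Delta$, yields
$$\mathbb P(\mathcal G\cap\{\omega_j\ne0\})=O\big((4\cdot0.9^4)^{-\rho}\big)=O(2.6^{-\rho}).$$
This bound is trivial for $\rho=0$. At most $M2^\rho$ of the indices $1,\dots,J$ have depth $\rho$. Summing over depths gives
$$\mathbb E\big[\operatorname{cost}(\omega)\,\mathbf 1_{\mathcal G}\big]\le\kappa M$$
for an absolute constant $\kappa$.

Let $\mathcal K$ consist of all strings of cost at most $4\kappa M$. By Markov's inequality,
$$\mathbb P(\mathcal G\cap\{\omega\in\mathcal K\})\ge3/4-o(1)\ge2/3 .$$
Finally,
$$|\mathcal K|\le4^{4\kappa M}\sum_{\omega}4^{-\operatorname{cost}(\omega)}=4^{4\kappa M}\prod_{j=1}^J\Big(1+\tfrac12\,4^{-\rho(j)}\Big)\le4^{4\kappa M}e^{M}.$$
Take $\gamma=1+4\kappa\ln4$. $\blacksquare$

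## Appendix D. Proof of Lemma 7

At the start, $r_1$ and $r_2$ are false, so $r_0$ is true. A node $r_{\ell+1}$ can change only to the value of $r_\ell$, and only when $h_{\ell,\nu}$ also has that value. Since the three clock nodes never agree, their changes follow the periodic order
$$r_1\uparrow,\ \ r_0\downarrow,\ \ r_2\uparrow,\ \ r_1\downarrow,\ \ r_0\uparrow,\ \ r_2\downarrow,\ \ \dots\tag{8}$$

*Phase 0* begins at the start. For $e\ge1$, *phase $e$* begins at the $e$-th rise of a clock node. Phase $e$ belongs to stage $\ell=e\bmod3$ and ends at the next fall of $r_{\ell+1}$. By (8), it contains the changes $r_{\ell+1}\uparrow$, $r_\ell\downarrow$, $r_{\ell+1}\downarrow$ in this order, and phases of the same stage do not overlap.

**Outside its phases, all data nodes and $h$-nodes of a stage are false.** For stages 1 and 2 this holds at the start. Once it holds for stage $\ell$, it persists while $r_\ell$ is false. It therefore suffices to consider a phase that begins with all $h_{\ell,j}$ false, and to prove the claim at its end. We omit the index $\ell$ on $h$, $g$ and $y$.

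While $r_\ell$ is true, $h_0$ cannot fall, since $\mathrm{go}$ never falls. For $j\ge1$, node $h_j$ can rise only when $h_{j-1}$ and $g_j$ are true. By induction on $j$, all three then stay true while $r_\ell$ does. The rise of $r_{\ell+1}$ requires $h_\nu$ to be true. So all nodes $h_j$ and $g_j$ are true when $r_\ell$ falls.

Now consider the following period in which $r_\ell$ is false. We show by induction on $j$ that, once $h_j$ falls, the nodes $h_0,\dots,h_j$ and $y_1,\dots,y_j$ are false and stay false. This is clear for $j=0$.

For $h_j$ to fall, $g_j$ must first have fallen, at a moment when $h_{j-1}$ and $y_j$ were false. By induction, $h_0,\dots,h_{j-1}$ and $y_1,\dots,y_{j-1}$ stay false from that moment on. Then $y_j$ cannot rise, since it is either an input node held false by $r_\ell$ or a gate of earlier data nodes. Nor can $h_j$ rise again, since $h_{j-1}$ is false. This completes the induction.

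The phase ends only after $h_\nu$ has fallen, which proves the claim.

**During phase $e$, every true data node of its stage is true in evaluation $e$.** This holds at the beginning of the phase, by hypothesis for $e=0$ and by the previous claim for $e\ge1$. Updates of internal nodes preserve it, because $\Psi$ is monotone. It remains to consider input nodes, which can rise only while their clock node is true.

In phase 0, the node $r_0$ falls before $r_2$ rises. So stage 2 is entirely false while $r_0$ is true, and no input node of stage 0 rises.

For $e\ge1$, the period in which the clock node of phase $e$ is true lies within phase $e-1$, by (8). By induction on $e$, an input node can rise only if the corresponding output is true in evaluation $e-1$. In that case the input is true in evaluation $e$.

At the end of the stretch, $\mathrm{acc}$ is true. By the first claim, stage 0 is then in some phase $e$. By the second, $\Phi^{e+1}(\mathbf0)$ has first bit 1. At least $e$ updates have occurred, since $e$ clock rises have. $\blacksquare$
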